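# From Crystalline to Wigner–Dyson Level Statistics in a Weakly Perturbed Local Permutation Circuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the level statistics of a local many-body Floquet circuit on the scale of a single level spacing. The circuit is a two-layer brickwork on $L$ qubits: a maximal-period shift register with random signs, perturbed by Gaussian transverse fields of strength $g$. We treat exponentially weak fields, for which $\lambda=g^2(L-1)(2^L-1)$ is at most a small power of $L$. If $\lambda$ has a finite positive limit as $L\to\infty$, we prove that the levels of a typical circuit form an explicit determinantal crystal. We obtain the exact Debye-Waller factor of each Bragg peak of the spectral form factor, as well as the time-averaged background between the peaks. If $\lambda$ diverges within the allowed range, we prove that the spacings obey the Wigner-Dyson law of the unitary class. The time-averaged form factor then has the random-matrix ramp and plateau on the scale of the Heisenberg time.

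---

***Introduction***—Quantum chaos is usually diagnosed by comparing neighboring energy levels with the eigenvalues of a random matrix [1,2]. For locally interacting many-body systems, the numerical evidence for this comparison is extensive [3], but analytical results are scarce. Most of them concern the spectral form factor (SFF) of the evolution operator $U$,

$$K(t)=\big\langle|\mathrm{Tr}\,U^t|^2\big\rangle. \tag{1}$$

The random-matrix ramp of $K(t)$ has been proved for dual-unitary circuits, with $t$ fixed and the length of the chain sent to infinity [4]. It has also been derived for large local dimension [5] and under a random-phase assumption [6]. Level spacings, by contrast, are governed by times of the order of the Heisenberg time $t_H$, which is exponential in the length of the chain. We know of no earlier proof of the Wigner-Dyson spacing law for a local circuit of bounded depth and fixed local dimension.

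There is, however, a limit in which the dynamics is under control at such times. Trunin and Huse [7] studied permutation circuits with a long cycle, whose levels are equally spaced and whose SFF consists of Bragg peaks at multiples of $t_H$. They perturbed the permutation by a global random matrix and found the Debye-Waller factor of the peaks to leading order. Their numerics show the peaks giving way to the ramp and plateau as the perturbation grows, and show similar peaks in a local circuit. They also asked for many-body systems with statistics between those of a crystal and a random matrix. Suppression of the peaks by dephasing was studied later in Ref. [8].

In this Letter, we solve this crossover for a family of nearest-neighbor qubit circuits of depth two. The unperturbed permutation is a shift register [9]. This source of long cycles was noted in Ref. [7], and Ippoliti and Long used it to construct eigenstates that provably look thermal [10]. We add random signs and exponentially weak random fields. We then follow the levels from the crystal to the statistics of the circular unitary ensemble (CUE). The limiting point process is known: it is Dyson's Brownian motion [11] started from equally spaced points [12,13]. Our contribution is the proof that a local circuit with $O(L)$ random parameters realizes it.

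***Perturbed shift-register circuit***—Consider an open chain of qubits $0,\dots,L-1$, with $L\ge3$. Fix any primitive polynomial

$$y^L+a_{L-1}y^{L-1}+\dots+a_1y+1$$

over the binary field. Such polynomials exist for every $L$. On the qubits $(i-1,i)$, with $1\le i\le L-1$, define

$$G_i|y,y'\rangle=(-1)^{z_iyy'}\,|y',\,y\oplus a_iy'\rangle,\qquad U_i=e^{-igh_i\sigma^x_i}\,G_i. \tag{2}$$

The $z_i$ are uniform bits and the $h_i$ are standard Gaussian variables, all independent. The Floquet operator is the brickwork

$$U=\prod_{i\ \mathrm{odd}}U_i\prod_{i\ \mathrm{even}}U_i. \tag{3}$$

At $g=0$, it fixes the all-zero state and, up to signs, permutes the other $d=2^L-1$ basis states in one cycle. Thus $t_H=d$. We measure the perturbation by

$$\lambda=g^2(L-1)\,d. \tag{4}$$

We write the eigenvalues of $U$ as $e^{2\pi iE_\mu/d}$ and extend the levels $E_\mu$ to the real line with period $d$. At $g=0$, they are integers.

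***Level statistics and SFF***—The result is expressed through the kernel

$$\mathcal K_\lambda(x,y)=\sum_{m\in\mathbb Z}e^{-2\pi imy}\int_{-1/2}^{1/2}e^{2\pi ip(x-y)-\lambda m(m+2p)/2}\,dp, \tag{5}$$

the Bragg amplitudes

$$A_m(\lambda)=e^{-\lambda m^2/2}\,\frac{\sinh(\lambda m/2)}{\lambda m/2},\qquad m=1,2,\dots, \tag{6}$$

and the diffuse background

$$\kappa_\lambda(\tau)=1-(n+1-\tau)\,e^{-\lambda n\tau}-(\tau-n)\,e^{-\lambda(n+1)\tau},\qquad n=\lfloor\tau\rfloor. \tag{7}$$

At $\lambda=\infty$, these expressions are understood as limits:

$$\mathcal K_\infty(x,y)=\frac{\sin\pi(x-y)}{\pi(x-y)},\qquad A_m(\infty)=0,\qquad\kappa_\infty(\tau)=\min(\tau,1).$$

**Theorem.** *Let $L\to\infty$, with any choice of primitive polynomials. Suppose that $\lambda\le L^{\vartheta}$ with $\vartheta=10^{-4}$, and that $\lambda\to\lambda_*\in(0,\infty]$. Then the following limits hold in probability with respect to $(z,h)$.*

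*(a) The law of the configuration $\{E_\mu-n\}$, with $n$ uniform in $\{1,\dots,d\}$, converges weakly to the determinantal point process with kernel $\mathcal K_{\lambda_*}$. The empirical distribution of level spacings converges to the spacing distribution of this process.*

*(b) For every integer $m\ge1$,*

$$d^{-1}\,\mathrm{Tr}\,U^{md}\to A_m(\lambda_*). \tag{8}$$

*(c) For every continuous $\varphi$ with compact support in $(0,\infty)$,*

$$\frac1{d^2}\sum_{t\ge1}\varphi(t/d)\,|\mathrm{Tr}\,U^t|^2\to\int_0^\infty\varphi(\tau)\,\kappa_{\lambda_*}(\tau)\,d\tau+\sum_{m\ge1}\varphi(m)\,A_m(\lambda_*)^2. \tag{9}$$

In particular, for $1\ll\lambda\le L^\vartheta$, a single typical circuit has the spacing distribution of the CUE, and its time-averaged SFF is $\min(t,t_H)$ on the Heisenberg scale. We have not tried to optimize $\vartheta$.

For finite $\lambda$, the Debye-Waller factor of the $m$th peak is

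$$e^{-2W}=A_m^2=e^{-\lambda m^2}\left[\frac{\sinh(\lambda m/2)}{\lambda m/2}\right]^2. \tag{10}$$

The first factor is the perturbative result of Ref. [7]. The second factor changes the fate of the first peak. Its height, $(1-e^{-\lambda})^2/\lambda^2$, decays only algebraically with $\lambda$, while all higher peaks decay exponentially.

The proof also covers the global model $e^{-igH}S$ of Ref. [7] when $S$ is a single cycle of length $d$ and $\lambda=g^2d$ is fixed. Statements (a)–(c) hold for it once the overall phase of $S$ is removed.

***Origin of the random-matrix behavior***—At $g=0$, the eigenvectors are multiplicative characters of the field with $2^L$ elements, up to a change of basis. Matrix elements of the transverse fields are therefore character sums of size $O(2^{-L/2})$ [10,14], as for quantized cat maps [15]. In units of the level spacing, the perturbation has entries of order $\sqrt\lambda$.

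The whole perturbation depends on only $L-1$ Gaussian variables. Nevertheless, we show that its restriction to a typical small group of neighboring levels is close in law to the Gaussian unitary ensemble (GUE). The random signs are essential here. If all $z_i$ vanish, $U$ is a permutation with phases in the $\sigma^x$ basis, and the crystal survives at every $g$.

Distant levels cannot simply be discarded, because their second-order contribution converges only conditionally. We treat them in the time domain with an argument adapted from rough-path theory [16,17]. Its input is that a nontrivial Pauli operator has at most two representations as a product of two given fields evolved to arbitrary times within one cycle. Complete proofs are given in the Supplemental Material.

***Conclusion***—We have exhibited local many-body circuits whose levels provably pass from a crystal to Wigner-Dyson statistics as an exponentially weak field is turned on. The crossover takes place at $g\sim(L\,2^L)^{-1/2}$.

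Our result does not cover fixed $g>0$, generic two-qubit perturbations, or permutation gates drawn without the condition of maximal period. Sections IV–VI of the Supplemental Material use the circuit only through its equally spaced unperturbed spectrum, its Gaussian perturbation, and the estimates of Lemmas 2 and 3. It would be interesting to verify these properties for other cellular automata.

---

# Supplemental Material

The proof of the Theorem is divided as follows:

- Sec. I rewrites the circuit in terms of a finite field.
- Sec. II shows that the perturbation locally has the covariance of the GUE.
- Sec. III proves moment bounds shared by the circuit and by Gaussian reference models.
- Sec. IV uses them to coarse-grain the time evolution.
- Sec. V compares the local statistics of these models.
- Sec. VI controls rare clusters of levels.
- Sec. VII solves a reference model and completes the proof.

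We set $q=2^L=d+1$ and $\Lambda=1+\lambda$. We assume that $\lambda\le L^\vartheta$ and that $L$ is large. The average over $n\in\mathbb Z_d$ is written $\mathrm{avg}_n$, and distances between levels are measured on $\mathbb R/d\mathbb Z$. Constants $C$ may depend on the test functions $f$ and $\varphi$ introduced below, and on nothing else.

## I. Finite-field form of the circuit

The spectrum of the product of the gates $U_i$ does not depend on their order [18]. Indeed, a cyclic rotation brings $U_1$ to the left end. It commutes with all gates except $U_2$, so it can be moved to the right until it meets $U_2$. We then regard $U_1U_2$ as one gate and repeat. Hence $U$ is unitarily equivalent to

$$U_1\cdots U_{L-1}=\exp\Big(-ig\sum_ih_i\sigma_i^x\Big)\,G_1\cdots G_{L-1}.$$

Let $\alpha$ be a root of the primitive polynomial. It generates the multiplicative group of the field $\mathbb F$ with $q$ elements. Identify a bit string with $x=\sum_{i=0}^{L-1}x_i\alpha^i$. Applying the gates from right to left gives

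$$G_1\cdots G_{L-1}|x\rangle=(-1)^{x_{L-1}\zeta(x)}|\alpha x\rangle,\qquad\zeta(x)=\sum_{i=1}^{L-1}z_ix_{i-1}. \tag{S1}$$

Let $\mathrm T:\mathbb F\to\mathbb F_2$ be the field trace, and put $\psi(x)=(-1)^{\mathrm T(x)}$. Every $\mathbb F_2$-linear functional on $\mathbb F$ equals $x\mapsto\mathrm T(cx)$ for a unique $c$. Define $\gamma\ne0$ by $x_{L-1}=\mathrm T(\gamma x)$.

**Lemma 1.** *The operator $U$ is unitarily equivalent to $Se^{-iM}$, where*

$$S|x\rangle=|\alpha x\rangle,\qquad M=g\sum_{i=1}^{L-1}h_i'P_i,\qquad P_i|x\rangle=\psi(c_i\alpha^{-i}x)\,|x+\alpha^i\rangle.$$

*The $h_i'$ are independent standard Gaussians, independent of $z$. Each $c_i\in\mathbb F$ is an $\mathbb F_2$-linear function of $z$ of rank $\max(i,L-1-i)$. For $i<i'$,*

$$c_i+c_{i'}=\gamma\sum_{i<k\le i'}z_k\alpha^{k-1}. \tag{S2}$$

*Proof.* For $b\in\mathbb F_2^{L-1}$, put $Q_0(x)=\sum_{j<k}b_{k-j}x_jx_k$. If $x_{L-1}=0$, multiplication by $\alpha$ merely shifts the bits, so $Q_0(\alpha x)=Q_0(x)$. The quadratic function $Q_0(\alpha x)+Q_0(x)$ therefore equals $x_{L-1}(z_0+\sum_{i\ge1}z_ix_{i-1})$, with coefficients that depend linearly on $b$. Since $\alpha+1\ne0$, we can remove $z_0$ by adding a linear function to $Q_0$. The resulting function $Q$ satisfies

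$$Q(\alpha x)+Q(x)=x_{L-1}\zeta(x). \tag{S3}$$

If $z=0$, then $Q$ is constant on $x\ne0$ and vanishes at $0$. The indicator of $x\ne0$ has degree $L>2$, so $Q=0$ and $b=0$. Thus $b\mapsto z$ is a linear bijection, and (S3) has such a solution for every $z$.

Conjugation by the diagonal operator $(-1)^{Q}$ turns (S1) into $S$. Let $B(x,y)=Q(x+y)+Q(x)+Q(y)$, and define $c_i$ by

$$\mathrm T(c_i\alpha^{-i}x)=B(\alpha^i,x)=\sum_{k\ne i}b_{|k-i|}x_k.$$

The same conjugation turns $\sigma^x_i$ into $\pm P_i$, and we absorb the sign into $h_i'$. The operators $e^{-iM}S$ and $Se^{-iM}$ are equivalent. The rank of $c_i$ is the number of distinct values of $|k-i|$ with $k\ne i$, which is $\max(i,L-1-i)$.

Finally, (S3) implies

$$B(\alpha x,\alpha y)+B(x,y)=x_{L-1}\zeta(y)+y_{L-1}\zeta(x).$$

Taking $x=\alpha^{i-1}$ gives $c_i+c_{i-1}=\gamma z_i\alpha^{i-1}$, and (S2) follows. ∎

Let $\Omega$ be the set of $z$ for which all $c_i$ are nonzero. By Lemma 1,

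$$\mathbb P(\Omega)\ge1-L\,2^{-(L-1)/2}.$$

It therefore suffices to prove the Theorem conditionally on $\Omega$.

## II. Covariance of the perturbation

We use Weil's bound [14] in the following form. For $c\ne0$, distinct $e_1,\dots,e_r\in\mathbb F$, and any multiplicative characters $\chi_1,\dots,\chi_r$,

$$\Big|\sum_{x\notin\{e_1,\dots,e_r\}}\psi(cx)\prod_{l=1}^r\chi_l(x+e_l)\Big|\le r\sqrt q. \tag{S4}$$

Let $\chi$ be the character with $\chi(\alpha)=e^{2\pi i/d}$. The vectors

$$|n\rangle=d^{-1/2}\sum_{x\ne0}\bar\chi^{\,n}(x)\,|x\rangle,\qquad n\in\mathbb Z_d,$$

satisfy $S|n\rangle=e^{2\pi in/d}|n\rangle$. The all-zero string completes them to an orthonormal basis. We call it the vacuum and treat it as an extra index located at $n=0$.

For $j,k\in\mathbb Z_d$,

$$\langle j|P_i|k\rangle=\frac{\chi^{j-k}(\alpha^i)}{d}\,\Phi_{c_i}(j,k),\qquad\Phi_c(j,k)=\sum_{x\ne0,1}\chi^j(x+1)\,\bar\chi^{\,k}(x)\,\psi(cx). \tag{S5}$$

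By (S4), $|\Phi_c|\le2\sqrt q$ for $c\ne0$. Matrix elements of $P_i$ involving the vacuum have modulus at most $d^{-1/2}$.

For fixed $z$, the matrix $M$ is Gaussian. Define its normalized covariance by

$$\mathbb E_h\big[M_{jk}\overline{M_{j'k'}}\big]=\frac{\lambda}{d^2}\,\mathcal C(j,k;j',k').$$

For the GUE, one would have $\mathcal C=\delta_{jj'}\delta_{kk'}$.

**Lemma 2.** *For all $j,k,j',k'\in\mathbb Z_d$,*

$$\mathbb E_z\Big[1_\Omega\ \mathrm{avg}_n\big|\mathcal C(j+n,k+n;j'+n,k'+n)-\delta_{jj'}\delta_{kk'}\big|^2\Big]\le CL^{-1/2}.$$

*Proof. Step 1: the diagonal term.* Expand the product of two sums and write

$$d^{-1}\,\Phi_c(j+n,k+n)\,\overline{\Phi_c(j'+n,k'+n)}=J+Z_c(n),$$

where $J$ collects the terms with equal summation variables. Then

$$J=d^{-1}\sum_{x\ne0,1}\chi^{j-j'}(x+1)\,\bar\chi^{\,k-k'}(x)=\delta_{jj'}\delta_{kk'}+O(q^{-1/2}),$$

since a Jacobi sum with at least one nontrivial character has modulus at most $\sqrt q$.

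The covariance in the lemma equals $(L-1)^{-1}\sum_i\theta_i\,(J+Z_{c_i}(n))$. Here the $\theta_i$ are deterministic phases, equal to $1$ when $(j,k)=(j',k')$. So it remains to bound the average of $\theta_iZ_{c_i}$.

We have $|Z_c|\le C$ for $c\ne0$. Also $\mathrm{avg}_n|Z_0|\le C$, because $\mathrm{avg}_n|\Phi_0(j+n,k+n)|^2=q-2$.

*Step 2: a correlation estimate.* We claim that for $D\ne0$ and any coset $c_*+\mathcal V$ of an $\mathbb F_2$-subspace $\mathcal V\subset\mathbb F$,

$$\Big|\mathrm{avg}_{c\in c_*+\mathcal V}\ \mathrm{avg}_n\,Z_c(n)\overline{Z_{c+D}(n)}\Big|\le\frac{C\sqrt q}{|\mathcal V|}. \tag{S6}$$

Expand the product as a sum over $x_1,\dots,x_4\notin\{0,1\}$ with $x_1\ne x_2$ and $x_3\ne x_4$. Put

$$u_1=\frac{x_1}{x_3},\qquad v_1=\frac{x_1+1}{x_3+1},\qquad u_2=\frac{x_2}{x_4},\qquad v_2=\frac{x_2+1}{x_4+1}.$$

The average over $n$ imposes $u_1/v_1=u_2/v_2$. Call this ratio $e$. The average over $c$ restricts $w=x_1+x_2+x_3+x_4$ to the annihilator of $\mathcal V$, which has $q/|\mathcal V|$ elements. It therefore suffices to show, for each fixed $w$, that

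$$\Sigma_w=\sum\psi(Ds)\,\chi^j(v_1)\,\bar\chi^{\,k}(ev_1)\,\bar\chi^{\,j'}(v_2)\,\chi^{k'}(ev_2)=O(q^{3/2}).$$

Here $s=x_3+x_4$, and the sum runs over the quadruples that obey these constraints.

If $e=1$, then $x_1=x_3$ and $x_2=x_4$. These terms occur only for $w=0$. They give $\sum_{x_1\ne x_2}\psi(D(x_1+x_2))=O(q)$.

If $e\ne1$, we can invert the change of variables:

$$x_1=\frac{e(1+v_1)}{1+e},\qquad x_3=\frac{1+v_1}{v_1(1+e)},$$

and similarly for $x_2,x_4$ with $v_2$. The quadruples correspond bijectively to triples $(e,v_1,v_2)$ such that

$$e\notin\{0,1\},\qquad v_1,v_2\notin\{0,1,1/e\},\qquad v_1\ne v_2. \tag{S7}$$

In these variables, $(1+e)v_1v_2s=v_1+v_2$ and $x_1+x_2=ev_1v_2s$. Imposing $x_1+x_2=s+w$ gives the equivalent pair of equations

$$v_1(1+v_2s)=s+w+v_2,\qquad e=\frac{s+w}{v_1v_2s}. \tag{S8}$$

Fix $v_2$ with $v_2^2+wv_2+1\ne0$. Then (S8) expresses $v_1$ and $e$ as rational functions of $s$. The conditions (S7) exclude either every $s$ or boundedly many values of $s$. The multiplicative factor in $\Sigma_w$ is a constant times a product of characters of $s$, $s+w$, $s+w+v_2$, and $1+v_2s$. By (S4), the sum over $s$ is $O(\sqrt q)$.

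There are at most two other values of $v_2$. For them, the first equation of (S8) reads $(1+v_1v_2)(1+v_2s)=0$, which leaves $O(q)$ terms. Summing over $v_2$ proves (S6).

*Step 3: averaging along the chain.* Put $\tilde Z_i=Z_{c_i}1_{c_i\ne0}$. Take $i'=i+r$ with $r\ge1$, and condition on $z_{i+1},\dots,z_{i'}$. By (S2), this fixes $D=c_i+c_{i'}$, which vanishes with probability $2^{-r}$. By Lemma 1, $c_i$ remains uniform on a coset of dimension at least $\max(i,L-1-i)-r$.

For $D\ne0$, we apply (S6). Omitting the values $c_i=0$ and $c_i=D$ changes the average by $O(1/|\mathcal V|)$, by Step 1. Hence

$$\Big|\mathbb E_z\,\mathrm{avg}_n\,\tilde Z_i\overline{\tilde Z_{i'}}\Big|\le C\Big(2^{-r}+2^{\,r-|i-(L-1)/2|}\Big).$$

Remove the $O(\sqrt L)$ sites within distance $2\sqrt L$ of the midpoint. Divide the rest into $O(\sqrt L)$ segments of length at most $\sqrt L$. Within a segment, the last bound is at most $C2^{-r}$. The sum of $\theta_i\tilde Z_i$ over a segment thus has norm $O(L^{1/4})$ in $L^2(z,n)$. By the triangle inequality, the sum over all sites has norm $O(L^{3/4})$. Dividing by $L-1$ completes the proof. ∎

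## III. Moment bounds

From now on, we consider operators of the form

$$U=S\,e^{-iM^{(N)}}\cdots e^{-iM^{(1)}},\qquad M=\sum_{\nu=1}^NM^{(\nu)},$$

of two kinds:

- The *circuit* has $N=1$, with $S$ and $M$ as in Lemma 1 and $z\in\Omega$ fixed.
- The *Gaussian models* act on the span of the vectors $|n\rangle$. Here $N\ge1$ is arbitrary, and the $M^{(\nu)}$ are independent GUE matrices with $\mathbb E|M^{(\nu)}_{jk}|^2=\lambda/(Nd^2)$.

All estimates will be uniform in $z$ and $N$.

Let $\mathrm{tr}$ be the normalized trace, and put $\|A\|_p=(\mathbb E\,\mathrm{tr}|A|^p)^{1/p}$. These norms increase with $p$ and obey Hölder's inequality. They are invariant under multiplication by random unitaries. The Hilbert-Schmidt norm $\|A\|_{\rm HS}$ is neither normalized nor averaged. For unitary $V,V'$ and anti-Hermitian $A,A'$,

$$\|V-V'\|_2^2\le2\|V-V'\|_1,\qquad\|e^A-e^{A'}\|_p\le\|A-A'\|_p. \tag{S9}$$

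The second inequality also holds for $\|\cdot\|_{\rm HS}$.

We pass to the interaction picture. For a step $u=sN+\nu$ with $s\ge0$ and $1\le\nu\le N$, put $M_u=S^{-s}M^{(\nu)}S^s$. For an interval $I$ of steps, define

$$|I|=\frac{\#I}{Nd},\qquad X(I)=\sum_{u\in I}M_u,\qquad V(I)=\prod_{u\in I}e^{-iM_u}.$$

Later factors stand to the left in all such products. Then $U^t=S^tV(I_t)$, where $I_t=\{1,\dots,tN\}$.

**Lemma 3.** *Let $|I|\le1$ and $\mathcal D\subset I\times I$. Then*

$$\|X(I)\|_4^2\le C\lambda|I|,\qquad\Big\|\sum_{(u,v)\in\mathcal D}[M_u,M_v]\Big\|_2\le C\lambda\,\frac{\sqrt{\#\mathcal D}}{Nd},\qquad\mathbb E|M_{jk}|^2\le\frac{C\lambda}{d^2}.$$

*Proof.* The last bound is immediate for the Gaussian models. For the circuit, it follows from (S5) and the two remarks after it.

We prove the first two bounds for the circuit. The Pauli operators $|x\rangle\mapsto\psi(bx)|x+a\rangle$, labeled by $(a,b)\in\mathbb F^2$, are orthonormal for $\mathrm{tr}$. Up to a sign, multiplication adds their labels. The operator $P_i(s)=S^{-s}P_iS^s$ has label $(y,c_i/y)$ with $y=\alpha^{i-s}$. Within $I$, the value of $y$ determines $s$.

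If $P_i(s)P_{i'}(s')$ has label $(a,b)$, then $y'=y+a$ and

$$by^2+(ab+c_i+c_{i'})\,y+c_ia=0.$$

Since $c_i\ne0$, this polynomial is nonzero when $(a,b)\ne(0,0)$. Every nontrivial label thus arises from at most two pairs $(s,s')$. The trivial label arises from at most $\#I$ pairs and does not appear in commutators. Consequently,

$$\Big\|\sum_{I\times I}P_i(s)P_{i'}(s')\Big\|_2^2\le3(\#I)^2,\qquad\Big\|\sum_{\mathcal D}[P_i(s),P_{i'}(s')]\Big\|_2^2\le8\,\#\mathcal D.$$

For deterministic matrices $T_{ii'}$, Wick's theorem gives

$$\Big\|\sum_{i,i'}h'_ih'_{i'}T_{ii'}\Big\|_2^2\le3(L-1)^2\max_{i,i'}\|T_{ii'}\|_2^2.$$

The two bounds follow, since $\|X\|_4^2=\|X^2\|_2$.

For the Gaussian models, $\mathrm{tr}\,S^s=0$ unless $d$ divides $s$. For steps in $I$, Wick's theorem therefore gives

$$\mathbb E\,\mathrm{tr}(M_{u_1}M_{u_2}M_{u_3}M_{u_4})=\Big(\frac{\lambda}{Nd}\Big)^2\Big(\delta_{u_1u_2}\delta_{u_3u_4}+\delta_{u_1u_4}\delta_{u_2u_3}+\frac{\delta_{\nu_1\nu_3}\delta_{\nu_2\nu_4}}{d^2}\Big).$$

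Each value of $\nu$ occurs at most $d$ times in $I$. Applying the Cauchy-Schwarz inequality to the last term, we obtain, for any coefficients $k_{uv}$,

$$\Big\|\sum_{u,v}k_{uv}M_uM_v\Big\|_2^2\le\Big(\frac{\lambda}{Nd}\Big)^2\Big(\Big|\sum_uk_{uu}\Big|^2+2\sum_{u,v}|k_{uv}|^2\Big).$$

Taking $k_{uv}=1$ gives the first bound. Taking $k_{uv}=1_{\mathcal D}(u,v)-1_{\mathcal D}(v,u)$ gives the second. ∎

## IV. Coarse-graining the evolution

Divide an interval $I$ into consecutive cells $J_1,\dots,J_p$ of equal length. Put

$$\mathcal A=\frac12\sum_{a>b}[X(J_a),X(J_b)].$$

**Lemma 4.** *If $\Lambda|I|\le1$, then*

$$\big\|e^{-iX(J_p)}\cdots e^{-iX(J_1)}-e^{-iX(I)-\mathcal A}\big\|_1\le C(\Lambda|I|)^{3/2}, \tag{S10}$$

*and*

$$\|V(I)-1+iX(I)\|_2^2\le C(\Lambda|I|)^{3/2}. \tag{S11}$$

*Proof.* Write $\eta=(\Lambda|I|)^{1/2}$, $X=X(I)$, and $\mathcal T=e^{-iX-\mathcal A}$. The operator $\mathcal T$ is unitary. Lemma 3 gives $\|X\|_4\le C\eta$ and $\|\mathcal A\|_2\le C\eta^2$. Duhamel's formula reads

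$$\mathcal T=e^{-iX}-\int_0^1e^{-(1-r)(iX+\mathcal A)}\,\mathcal A\,e^{-irX}\,dr.$$

Both exponentials in the integral are within $C\eta$ of $1$ in $\|\cdot\|_2$. Together with Taylor's formula for $e^{-iX}$, this yields

$$\|\mathcal T-1+iX\|_2\le C\eta^2,\qquad\big\|\mathcal T-1+iX+\tfrac12X^2+\mathcal A\big\|_1\le C\eta^3. \tag{S12}$$

We prove (S10) by induction on $p$. For $p=1$, the left side vanishes. For $p\ge2$, split the cells into an earlier part $I_-$ and a later part $I_+$, each of length at most $2|I|/3$. Then

$$X=X_++X_-,\qquad\mathcal A=\mathcal A_++\mathcal A_-+\tfrac12[X_+,X_-].$$

Write

$$\mathcal T_+\mathcal T_-=1+(\mathcal T_+-1)+(\mathcal T_--1)+(\mathcal T_+-1)(\mathcal T_--1).$$

Use the second estimate of (S12) in the linear terms and the first estimate in the product. The terms of first and second order agree with those of $\mathcal T$, so

$$\|\mathcal T_+\mathcal T_--\mathcal T\|_1\le C_0\eta^3.$$

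By unitarity, the errors from $I_+$ and $I_-$ simply add to this one. Moreover,

$$|I_+|^{3/2}+|I_-|^{3/2}\le\sqrt{2/3}\,|I|^{3/2}.$$

The induction therefore closes with $C=C_0/(1-\sqrt{2/3})$.

To obtain (S11), take single steps as cells and combine (S9), (S10), and (S12). ∎

Now set $\delta=L^{-1/40}$, and divide the time axis into cells $J_a$ of $\lceil\delta d\rceil$ whole periods. For any fixed $T$, we claim that

$$\max_{0\le t\le Td}\Big\|V(I_t)-\prod_{J_a\subset I_t}e^{-iX(J_a)}\Big\|_2\le C_T\,\Lambda\,\delta^{1/8}. \tag{S13}$$

To see this, consider a group of at most $\delta^{-1/2}$ consecutive cells. Apply (S10) to it twice, once with these cells and once with single steps. The two operators $\mathcal A$ differ by commutators of steps lying in the same cell. By Lemma 3, this difference has norm at most $C\lambda\delta^{3/4}$. The exact and coarse-grained evolutions over the group thus differ by at most $C\Lambda^{3/2}\delta^{3/4}$ in $\|\cdot\|_1$.

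There are $O(\delta^{-1/2})$ groups. By (S11) and Lemma 3, the final incomplete cell contributes at most $C(\Lambda\delta)^{1/2}$. The total error in $\|\cdot\|_1$ is at most $C_T\Lambda^{3/2}\delta^{1/4}$, and (S9) gives (S13).

## V. Comparison of local statistics

Call a function $f$ *band-limited* if $f(x)=\int\hat f(\tau)e^{2\pi i\tau x}d\tau$ with $\hat f$ smooth and compactly supported. Let $f_d(x)=\sum_{l\in\mathbb Z}f(x+ld)$. Summing over one period of levels, define

$$R_f(n)=\Big(\sum_\mu|f_d(E_\mu-n)|^2\Big)^{1/2}=\Big\|\frac1d\sum_t\hat f(t/d)\,e^{-2\pi itn/d}\,U^t\Big\|_{\rm HS}. \tag{S14}$$

The second form follows from Poisson summation.

**Proposition 5.** *Let $f_1,\dots,f_k$ be band-limited. Let $F:\mathbb R^k\to\mathbb C$ satisfy $|F|\le1$ and have Lipschitz constant at most $1$. Put*

$$\mathcal F=\mathrm{avg}_n\,F\big(R_{f_1}(n),\dots,R_{f_k}(n)\big).$$

*There is a deterministic number $\mathcal F_0$, common to the circuit and all Gaussian models with the same $d$ and $\lambda$, such that*

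$$\mathbb E|\mathcal F-\mathcal F_0|\le C\Lambda L^{-1/320}.$$

*For the circuit, the expectation includes the average over $z\in\Omega$.*

*Proof.* Multiplying $f$ by $e^{2\pi imx}$ with integer $m$ does not change $R_f$. We may thus assume that every $\hat f$ is supported in $(0,T)$, with $T$ a fixed integer.

*Step 1: decoupling distant levels.* Put $\ell=\lceil\delta^{-4}\rceil$. Divide $\mathbb Z_d$ into blocks $B$ of consecutive indices, with sizes between $\ell$ and $2\ell$. The vacuum belongs to no block. Write $j\sim k$ when two indices lie in the same block. Then

$$\frac1d\sum_{j\not\sim k}\frac1{(1+|j-k|)^2}\le\frac{C\log\ell}{\ell}\le C\delta^3. \tag{S15}$$

For a cell $J$, we have

$$X(J)_{jk}=M_{jk}\sum_se^{-2\pi is(j-k)/d},$$

where $s$ runs over the periods in $J$. The sum over $s$ is at most $Cd/(1+|j-k|)$ in modulus. Let $X'(J)$ retain only the entries with $j\sim k$. Lemma 3 and (S15) give $\|X(J)-X'(J)\|_2^2\le C\lambda\delta^3$.

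Define the block-diagonal unitary

$$U'_t=S^t\prod_{J_a\subset I_t}e^{-iX'(J_a)}.$$

There are $O(\delta^{-1})$ cells. Hence (S9) and (S13) give $\|U^t-U'_t\|_2\le C\Lambda\delta^{1/8}$ for $0\le t\le Td$.

Let $R'_f(n)$ be the last expression in (S14) with $U'_t$ in place of $U^t$. Parseval's identity in $n$, applied separately to each of $T$ time intervals of length $d$, gives

$$\mathbb E\,\mathrm{avg}_n|R_f-R'_f|^2\le\frac{T}{d^2}\sum_t|\hat f(t/d)|^2\,\mathbb E\|U^t-U'_t\|^2_{\rm HS}\le C\Lambda^2\delta^{1/4}.$$

*Step 2: restricting to one block.* The unitary $S^{-t}U'_t$ is constant on each of $O(\delta^{-1})$ intervals of $t$. Sum by parts on each of these intervals. This shows that row $j$ of the matrix defining $R_f'(n)$ has norm at most $C\delta^{-1}/(1+|j-n|)$.

Let $R''_f(n)$ be the Hilbert-Schmidt norm of the rows with $j\sim n$. By (S15), $\mathrm{avg}_n|R'_f-R''_f|^2\le C\delta$.

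For $n\in B$, the number $R''_f(n)$ depends only on the Hermitian matrix

$$\xi^B=(d\,M_{jk})_{j,k\in B}.$$

It is given by the same function of $\xi^B$ in all our models. By (S9), this function is $C$-Lipschitz for $\|\cdot\|_{\rm HS}$. We have shown that

$$\mathbb E\Big|\mathcal F-\sum_B\frac{\#B}{d}\,\Gamma_B(\xi^B)\Big|\le C\Lambda\delta^{1/8}, \tag{S16}$$

where $\Gamma_B$ is the average of $F(R''_{f_1}(n),\dots,R''_{f_k}(n))$ over $n\in B$. The functions $\Gamma_B$ are bounded by $1$ and are $C$-Lipschitz.

*Step 3: Gaussian comparison.* Let $\Gamma_B^0$ be the mean of $\Gamma_B$ on a GUE matrix whose entries have variance $\lambda$. Set

$$\mathcal F_0=\sum_B\frac{\#B}{d}\,\Gamma_B^0.$$

Fix $z$ and two distinct blocks. The pair $(\xi^B,\xi^{B'})$ is a centered Gaussian vector in the real Euclidean space of pairs of Hermitian matrices. Write its covariance operator as $\lambda\,\mathcal C_{BB'}$, and put $\Delta_{BB'}=\|\mathcal C_{BB'}-1\|_{\rm HS}$. In the basis of matrix units,

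$$\Delta_{BB'}^2=\sum\big|\mathcal C(j,k;j',k')-\delta_{jj'}\delta_{kk'}\big|^2,$$

where each of $(j,k)$ and $(j',k')$ ranges over $(B\times B)\cup(B'\times B')$.

Realize the pair as $\sqrt\lambda\,\mathcal C_{BB'}^{1/2}\,\Xi$, with $\Xi$ a standard Gaussian vector. Then $\sqrt\lambda\,\Xi$ is a pair of independent GUE matrices. Since $|\sqrt x-1|\le|x-1|$ for $x\ge0$, the mean-square distance between the two pairs is at most $\lambda\Delta_{BB'}^2$. Therefore

$$\Big|\mathbb E_h\big[(\Gamma_B-\Gamma_B^0)\,\overline{(\Gamma_{B'}-\Gamma_{B'}^0)}\,\big]\Big|\le C\sqrt\lambda\,\Delta_{BB'}.$$

For the Gaussian models, $\Delta_{BB'}=0$. For the circuit, group the quadruples of indices into classes under a common shift. The quadruples inside a single block belong to $O(\ell^3)$ classes. Those involving two blocks belong to $O(d\ell^2)$ classes. By Lemma 2, each class contributes at most $CdL^{-1/2}$ in expectation.

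There are at least $d/2\ell$ blocks. The mean of $\Delta_{BB'}^2$ over $z\in\Omega$ and over pairs of blocks is thus at most $C\ell^4L^{-1/2}$. It follows that

$$\mathbb E\Big|\sum_B\frac{\#B}{d}\,\Gamma_B(\xi^B)-\mathcal F_0\Big|^2\le C\sqrt\lambda\,\ell^2L^{-1/4}+\frac{C\ell}{d}\le C\Lambda L^{-1/20}.$$

Together with (S16), this proves the proposition. ∎

## VI. Rare clusters of levels

The SFF is an unbounded function of the local level counts, so we also need a tail estimate.

**Lemma 6.** *For every band-limited $f$, we have $\mathbb E\,\mathrm{avg}_nR_f(n)^{9/2}\le C\Lambda^{5/4}$.*

*Proof.* Let $\mathcal N(n)$ be the number of levels in $[n,n+1)$. Take an integer $t_0\ge1$ such that $Y=d/t_0\ge4\Lambda$. Let $\mathcal N_Y(n)$ be the number of levels within distance $Y/2$ of $n$. The normalized Dirichlet kernel has modulus at least $2/\pi$ on this interval, so

$$\mathcal N_Y(n)\le C\Big\|\frac1{t_0}\sum_{t=0}^{t_0-1}e^{-2\pi itn/d}\,U^t\Big\|^2_{\rm HS}.$$

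Substitute

$$U^t=S^t-iS^tX(I_t)+S^t\big(V(I_t)-1+iX(I_t)\big).$$

Denote the squared Hilbert-Schmidt norms of the three resulting sums by $D_0(n)$, $D_1(n)$, and $D_2(n)$.

Parseval's identity gives $D_0\le Y+1$. The second sum has entries $M_{jk}\,\omega(j-n,k-n)$, where

$$\omega(j,k)=-\frac i{t_0}\sum_{0\le s<t<t_0}e^{2\pi i[(t-s)j+sk]/d},\qquad\sum_{j,k\in\mathbb Z_d}|\omega(j,k)|^2\le d^2.$$

By Lemma 3, $\mathbb ED_1(n)\le C\lambda$ for every $n$. Since $M$ is Gaussian, this implies $\mathbb ED_1(n)^2\le C\lambda^2$. Finally, Parseval's identity in $n$ and (S11) give

$$\mathbb E\,\mathrm{avg}_nD_2\le CY(\Lambda/Y)^{3/2}.$$

Because $D_1\le Y+D_1^2/Y$, we have $\mathcal N_Y\le C(Y+D_1^2/Y+D_2)$. For a sufficiently large constant $C_1$, it follows that

$$\mathbb E\,\mathrm{avg}_n\,\mathcal N_Y\,1_{\mathcal N_Y>C_1Y}\le C\,\mathbb E\,\mathrm{avg}_n\big(D_1^2/Y+D_2\big)\le CY(\Lambda/Y)^{3/2}.$$

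Each interval $[n,n+1)$ is contained in at least $Y/2$ of the windows that define $\mathcal N_Y$. Hence

$$\mathbb E\,\mathrm{avg}_n\,\mathcal N\,1_{\mathcal N>C_1Y}\le C(\Lambda/Y)^{3/2}.$$

Consecutive allowed values of $Y$ differ by at most a factor of two. Also $\mathcal N\le q$ and $\mathrm{avg}_n\mathcal N\le q/d$. Therefore

$$\mathbb E\,\mathrm{avg}_n\,\mathcal N^{9/4}\le C\int_0^\infty y^{1/4}\min\big(1,(\Lambda/y)^{3/2}\big)\,dy\le C\Lambda^{5/4}.$$

The lemma follows from Minkowski's inequality, since

$$R_f(n)^2\le C\sum_{l\in\mathbb Z_d}(1+|l|)^{-2}\,\mathcal N(n+l).\qquad∎$$

## VII. The solvable model and the proof of the Theorem

### A. Brownian motion started from the crystal

Let $N\to\infty$ in the Gaussian model at fixed $d$. Its law converges to that of Brownian motion on the unitary group started at $S$. We call this limit the *Brownian model*. At fixed $d$, the $R_f(n)$ are bounded continuous functions of $U$. Proposition 5 and Lemma 6 therefore hold for this model too. Its solution is known [12,13], and we recall the derivation to fix the normalization.

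Irreducible characters of the unitary group are labeled by integers $n_1>\dots>n_d$. On a matrix with eigenvalues $y_1,\dots,y_d$, such a character equals $\det[y_a^{n_b}]/\det[y_a^{d-b}]$. By the formula for the quadratic Casimir operator, its mean in the Brownian model is its value at $S$ multiplied by

$$\prod_{b=1}^d\frac{w(n_b)}{w(d-b)},\qquad w(n)=\exp\Big[-\frac{\lambda}{2d^2}\Big(n-\frac{d-1}2\Big)^2\Big].$$

Weyl's integration formula and the Cauchy-Binet formula now show that the density of the eigenvalues is proportional to

$$\det[y_a^r]\ \det\Big[\sum_{n\in\mathbb Z}w(n)\,\bar y_a^{\,n}\,e^{2\pi inr/d}\Big]\ \propto\ \det[y_a^r]\ \det\Big[\sum_{m\in\mathbb Z}\frac{w(r+md)}{w(r)}\,\bar y_a^{\,r+md}\Big].$$

Here $1\le a\le d$ and $0\le r<d$. The two families of functions on the right are biorthonormal on the unit circle, so the process is determinantal [19].

Put $p_r=(r-\frac{d-1}2)/d$ and

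$$w_{r,m}=\frac{w(r+md)}{w(r)}=e^{-\lambda m(m+2p_r)/2}.$$

After a conjugation that does not change determinants, the correlation kernel of the levels is

$$\frac1d\sum_{r=0}^{d-1}\sum_{m\in\mathbb Z}w_{r,m}\,e^{2\pi ip_r(x-y)-2\pi imy}. \tag{S17}$$

This kernel is invariant under a common integer shift of $x$ and $y$. We also have $w_{r,m}\le e^{-\lambda|m|(|m|-1)/2}$. So, as $d\to\infty$ and $\lambda\to\lambda_*\in(0,\infty]$, the kernel stays bounded and converges locally uniformly to $\mathcal K_{\lambda_*}$. By Hadamard's inequality, the Laplace functionals converge as well.

Integrating (S17) shows that $\mathbb E\,\mathrm{Tr}\,U^t=0$ unless $d$ divides $t$, and that

$$\mathbb E\,\mathrm{Tr}\,U^{md}=\sum_rw_{r,m}=e^{-\lambda m^2/2}\,\frac{\sinh(\lambda m/2)}{\sinh(\lambda m/2d)}. \tag{S18}$$

For the variance, write $t+r=r'+md$ with $0\le r'<d$, so that $r'$ and $m$ depend on $r$. Then $w_{r,-m}\,w_{r',m}=e^{-\lambda mt/d}$, and the determinantal formula gives

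$$\mathbb E|\mathrm{Tr}\,U^t|^2-|\mathbb E\,\mathrm{Tr}\,U^t|^2=d-\sum_rw_{r,-m}\,w_{r',m}=d\,\kappa_\lambda(t/d). \tag{S19}$$

Thus the limits in the Theorem hold for expectations in the Brownian model.

### B. Proof of (a)

Let $\varphi\ge0$ be continuous with compact support, and let $\epsilon>0$. Choose a band-limited $f$ with

$$\big|f(x)-\sqrt{\varphi(x)}\big|\le\epsilon\,(1+|x|)^{-2}.$$

For every spectrum, $R_f(n)$ then differs from $(\sum_\mu\varphi(E_\mu-n))^{1/2}$ by at most $C\epsilon$ in root mean square over $n$.

Apply Proposition 5 with $F(R)=e^{-R^2}$ to the circuit and to the Brownian model. Let $L\to\infty$, and then let $\epsilon\to0$. We find that

$$\mathrm{avg}_n\exp\Big(-\sum_\mu\varphi(E_\mu-n)\Big)$$

converges in probability to the Laplace functional of the process with kernel $\mathcal K_{\lambda_*}$. Countably many $\varphi$ determine weak convergence, so the first assertion follows.

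For the spacings, pass to subsequences on which this convergence holds almost surely. Choose $\varphi$ such that $\sum_{n\in\mathbb Z}\varphi(x-n)=1$. The mean over $n$ of $\sum_\mu\varphi(E_\mu-n)$ is $q/d$. It tends to $1$, which is the corresponding mean in the limiting process. These nonnegative variables are therefore uniformly integrable.

Label the levels in increasing order, and let $G$ be continuous with compact support. The functional

$$\sum_\mu\varphi(E_\mu-n)\,G(E_{\mu+1}-E_\mu)$$

is continuous at simple configurations and is dominated by a multiple of the previous variable. Its mean over $n$ thus converges. That mean is $d^{-1}\sum_\mu G(E_{\mu+1}-E_\mu)$, with the sum taken over one period. The spacing distributions are tight because the mean spacing is $d/q$. This proves (a).

### C. Proof of (b) and (c)

Take a nonzero band-limited $f$ with $\hat f$ supported in $(-1/4,1/4)$. For $\tau_0>0$, put

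$$\rho(x)=e^{2\pi i\tau_0x}\,|f(x)|^2,\qquad\mathcal L(n)=\frac1d\sum_t\hat\rho(t/d)\,e^{-2\pi itn/d}\,\mathrm{Tr}\,U^t.$$

The support of $\hat\rho$ has length less than one. Hence

$$\mathrm{avg}_n|\mathcal L(n)|^2=\frac1{d^2}\sum_t|\hat\rho(t/d)|^2\,|\mathrm{Tr}\,U^t|^2. \tag{S20}$$

If $\tau_0=m$ is an integer, then also

$$\mathrm{avg}_n\,\mathcal L(n)=\hat\rho(m)\,d^{-1}\,\mathrm{Tr}\,U^{md},\qquad\hat\rho(m)=\int|f|^2>0. \tag{S21}$$

Let $f^{(l)}(x)=(e^{2\pi i\tau_0x}+i^l)f(x)$. Polarization and the rapid decay of $f$ give

$$\mathcal L(n)=\frac14\sum_{l=0}^3i^l\,R_{f^{(l)}}(n)^2+O(d^{-2}).$$

Up to errors that vanish uniformly, (S20) and (S21) are thus averages of polynomials of degree at most four in the $R_{f^{(l)}}(n)$.

Replace each $R$ by $\min(R,\Theta)$, with $\Theta=L^{3\vartheta}$. By Lemma 6, this changes the averages by at most $C\Theta^{-1/2}\Lambda^{5/4}$ in mean. The truncated polynomials are bounded and Lipschitz, with constants at most $C\Theta^4$, so Proposition 5 applies to them. The quantities (S20) and (S21) for the circuit therefore differ in mean from their expectations in the Brownian model by at most

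$$C\big(\Theta^4\Lambda L^{-1/320}+\Theta^{-1/2}\Lambda^{5/4}\big)+o(1)\le C\big(L^{13\vartheta-1/320}+L^{-\vartheta/4}\big)+o(1),$$

which tends to zero.

Combined with (S18), this proves (b). Combined with (S18) and (S19), it proves (c) for the test functions $\varphi=|\hat\rho|^2$ supported in $(0,\infty)$.

These test functions include all translates, within $(0,\infty)$, of arbitrarily narrow nonnegative bumps. Their finite linear combinations approximate any $\varphi$ in (c) uniformly, with supports in a fixed compact subset of $(0,\infty)$. A finite positive combination of them also dominates the indicator of that set, which controls the approximation error. This proves (c) and completes the proof of the Theorem. ∎

Finally, the global model of Ref. [7] with a single cycle is, up to an overall phase and a unitary equivalence, the Gaussian model with $N=1$ and $\lambda=g^2d$. For Gaussian models, Secs. III–VII hold for arbitrary $d$, with $L=\log_2(d+1)$ regarded as a real parameter. This gives the statement about that model made in the main text.
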